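# Attainable best-iterate rates of the incremental proximal gradient scheme with penalization under strong convexity and Hölderian growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petrot and Nimana proved that their incremental proximal gradient scheme with penalization converges under hypotheses that do not require monotone parameters. We determine which rates for the distance from the best iterate to the solution can be attained within these hypotheses, when the objective is strongly convex with known modulus and the penalty function has growth of order $q\ge2$. On this whole class the optimal rate is $k^{-1/(2(q-1))}$. For smooth components and an affine feasible set it is $k^{-1/(q-1)}$. If, in addition, there is one component and it is handled by a gradient step, then a rate is attainable exactly when an explicit series converges. In this last case, $\exp(-k^\theta)$ is attainable for $q=2$ if and only if $\theta<1/3$, and $(k^{-1}\log^\theta k)^{1/(q-2)}$ is attainable for $q>2$ if and only if $\theta>q-1$. All lower bounds come from problems in the plane.

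## 1 Introduction

Consider convex functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, together with convex functions $h_1,\dots,h_m,g:\mathbb R^n\to\mathbb R$ that have Lipschitz gradients. This paper concerns the hierarchical problem

$$
\text{minimize }\ F(x):=\sum_{i=1}^m\big(f_i(x)+h_i(x)\big)\qquad\text{subject to }\ x\in X:=\arg\min g, \tag{1}
$$

where $X\neq\emptyset$ and $\min g=0$.

Penalization methods for (1) combine descent on $F$ with descent on $\beta_kg$, where $\beta_k\to\infty$. Their analysis often rests on a summability condition of Attouch and Czarnecki [1]; see also Peypouquet [11]. Petrot and Nimana [10] made this approach incremental. Each of their iterations takes one gradient step on the penalty and then passes through the components with step size $\alpha_k$. They proved convergence without a rate, and they tuned parameters of the form $\alpha_k=a/k$, $\beta_k=bk$ by experiment. Their hypotheses also allow parameters that oscillate strongly. We ask how much speed this freedom can provide.

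The rates known to us for related methods concern special families of parameters. For incremental methods without a penalty and with step sizes of order $1/k$, the distance to the solution of a strongly convex problem is $O(k^{-1/2})$ in the nonsmooth case [9] and $O(1/k)$ in the smooth case [6]. The paper [6] also gives lower bounds for step sizes of power form. Boţ, Chenchene, Csetnek and Hulett [4] obtain rates in function values for diagonal methods with parameters of power form, under Hölderian growth or the Attouch–Czarnecki condition. Chen, Shi, Jiang and Wang [5] study accelerated penalty methods under Hölderian error bounds. These results do not say what the best parameters allowed in [10] can achieve.

Faster methods are known for affine constraints. In decentralized optimization, one can place increasingly many consensus steps between gradient steps of constant size. This gives accuracy $\varepsilon$ after $O(\log^2(1/\varepsilon))$ steps [2, 7]. We borrow this idea, although constant steps are excluded by the hypotheses of [10]. Primal–dual methods even converge linearly and match the oracle lower bound [12]. The obstructions found below therefore cannot be derived from oracle complexity.

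We characterize the attainable best-iterate rates $(\varepsilon_k)$ when $F$ is strongly convex with known modulus and $g$ has growth of order $q\ge2$.

| Problems | Necessary and sufficient condition |
|---|---|
| $X$ affine, $m=1$, $f_1=0$, $q=2$ | $\sum_k k^{-2}\log_+^3(1/\varepsilon_k)<\infty$ |
| $X$ affine, $m=1$, $f_1=0$, $q>2$ | $\sum_k k^{-q/(q-1)}\varepsilon_k^{-(q-2)/(q-1)}<\infty$ |
| $X$ affine, smooth components | $\liminf_k k^{1/(q-1)}\varepsilon_k>0$ |
| general | $\liminf_k k^{1/(2(q-1))}\varepsilon_k>0$ |

Sufficiency in the last two rows follows from standard estimates in the style of [3, 6, 9]. Our contributions are the two series criteria and the lower bounds, which hold for all parameters allowed in [10]. A series criterion of a similar kind was obtained by Li, Chen and Wang [8] for a different question, namely time-uniform bounds for stochastic gradient descent.

We end this section with notation. We write $g^*$ for the Fenchel conjugate of $g$, and $\sigma_X$ and $N_X$ for the support function and the normal cone of $X$. We put $\mathrm{prox}_{\alpha f}=(I+\alpha\partial f)^{-1}$, $d(x)=\operatorname{dist}(x,X)$, $t_+=\max\{t,0\}$ and $\log_+t=(\log t)_+$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the parameter sequences and the starting point, but not on the indices $j,k,l$. The notation $A\asymp B$ means $cB\le A\le CB$.

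## 2 Algorithm and Rate Result

The method of [10] is the following.

> **Algorithm 1.** Choose positive sequences $(\alpha_k)_{k\ge1}$, $(\beta_k)_{k\ge1}$ and a point $x_1\in\mathbb R^n$. For $k\ge1$, compute
> $$\varphi_{1,k}=x_k-\alpha_k\beta_k\nabla g(x_k),$$
> $$\varphi_{i+1,k}=\mathrm{prox}_{\alpha_kf_i}\big(\varphi_{i,k}-\alpha_k\nabla h_i(\varphi_{i,k})\big),\qquad i=1,\dots,m,$$
> and put $x_{k+1}=\varphi_{m+1,k}$.

Write $\gamma_k=\alpha_k\beta_k$, and let $L_g$ be a Lipschitz constant of $\nabla g$. Hypothesis (H1) of [10] is a subdifferential sum rule. It holds here because the $f_i$ are finite-valued. The other hypotheses are:

- **(H2)** $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
- **(H3)** $0<\liminf_k\gamma_k\le\limsup_k\gamma_k<2/L_g$.
- **(H4)** $\sum_k\gamma_k\big[g^*(p/\beta_k)-\sigma_X(p/\beta_k)\big]<\infty$ for every $p\in\operatorname{ran}N_X$.

Fix $q\ge2$ and put
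$$s:=\frac1{q-1}\in(0,1],\qquad\text{so that}\qquad qs=1+s.$$
We work with three nested classes of problems, in which the dimension is arbitrary.

- $\mathcal P_3$ consists of the problems (1) in which $F$ is $1$-strongly convex, $\nabla g$ is $1$-Lipschitz, and for some $\tau>0$,
$$g(x)\ge\tau\min\{d(x)^2,d(x)^q\}\qquad\text{for all }x. \tag{2}$$
- $\mathcal P_2$ consists of the problems in $\mathcal P_3$ in which $X$ is an affine subspace and every $f_i$ has a Lipschitz gradient.
- $\mathcal P_1$ consists of the problems in $\mathcal P_2$ with $m=1$ and $f_1=0$.

Each of these problems has a unique solution $x^*$. A schedule $(\alpha_k,\beta_k)_{k\ge1}$ is called *admissible* if (H2)–(H4), with $L_g=1$, hold for every problem in $\mathcal P_3$.

**Remark 1.** (i) Normalizing the modulus of $F$ and the constant $L_g$ only rescales the parameters. For $q=2$, condition (2) is the quadratic growth condition used in [10] to verify (H4). It covers least squares constraints.

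(ii) A schedule is admissible if and only if
$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^{1+s}<\infty,\qquad0<\liminf_k\gamma_k\le\limsup_k\gamma_k<2. \tag{3}$$
Indeed, (H3) gives $1/\beta_k\asymp\alpha_k$. For $v\in\operatorname{ran}N_X$ we have $\langle v,x\rangle-\sigma_X(v)\le\|v\|d(x)$. Hence (2) yields $g^*(v)-\sigma_X(v)\le C(\|v\|^2+\|v\|^{1+s})$, and (3) is sufficient. For the converse, let
$$\psi(t):=\int_0^{|t|}\min\{r,r^{q-1}\}\,dr. \tag{4}$$
This function is convex, $\psi'$ is $(q-1)$-Lipschitz, and $\psi(t)\ge\min\{t^2,|t|^q\}/q$. Take $g(u,y)=b\psi(y)$ with $0<b\le s$, and take $p=(0,1)$. For large $k$, the bracket in (H4) is a fixed positive multiple of $\beta_k^{-1-s}$. So (3) is necessary, even if (H2)–(H4) are required only on $\mathcal P_1$.

A *rate* is a nonincreasing sequence $(\varepsilon_k)_{k\ge1}$ of positive numbers. It is *attainable* on a class if there is one admissible schedule such that, for every problem in the class and every starting point,
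$$e_k:=\min_{j\le k}\|x_j-x^*\|=O(\varepsilon_k).$$
The implied constant may depend on the problem and on the starting point. Define
$$W(\varepsilon):=\log_+^3(1/\varepsilon)\quad\text{if }q=2,\qquad\qquad W(\varepsilon):=\varepsilon^{2-q}\quad\text{if }q>2.$$

**Theorem 2.** *Let $q\ge2$, and let $(\varepsilon_k)$ be a rate.*

*(i) It is attainable on $\mathcal P_1$ if and only if*
$$\sum_{k=1}^\infty\frac1k\left(\frac{W(\varepsilon_k)}k\right)^{s}<\infty. \tag{5}$$

*(ii) It is attainable on $\mathcal P_2$ if and only if $\liminf_kk^{s}\varepsilon_k>0$. The same condition describes the rates attainable on $\mathcal P_1$ by schedules with nonincreasing $(\alpha_k)$.*

*(iii) It is attainable on $\mathcal P_3$ if and only if $\liminf_kk^{s/2}\varepsilon_k>0$.*

The only result that we take from [10] is boundedness.

**Proposition 3** ([10, Appendix A]). *Suppose that (H1)–(H4) hold and that $x^*$ solves (1). Then $\|x_k-x^*\|$ converges, and $\varphi_{i,k}-x_k\to0$ for each $i$. In particular, $(x_k)_k$ and $(\varphi_{i,k})_k$ are bounded.*

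Both directions of part (i) use the following accuracy levels. Let $\eta_1=1/16$, and for $l\ge1$ put
$$
\begin{aligned}
\eta_{l+1}&=\eta_l^2,&D_l&=\log(1/\eta_l)&&\text{if }q=2,\\
\eta_{l+1}&=\eta_l/16,&D_l&=\eta_l^{2-q}&&\text{if }q>2.
\end{aligned}
$$
Put also $S_l=\log(\eta_l/\eta_{l+1})$ and $W_l=W(\eta_l)$. In both cases,
$$D_l\ge1,\qquad S_l\ge\log16,\qquad W_l\asymp D_lS_l^q,\qquad W_{l+1}=\varrho^2W_l \tag{6}$$
with a constant $\varrho>1$. Roughly speaking, $S_l$ is the total step size needed to pass from one level to the next, and $D_l$ is the number of penalty steps needed to recover from a large step on $F$.

**Proof of Theorem 2.** We use Lemmas 10–12 of the Appendix. All schedules in Steps 1–4 have $\gamma_k=1$, so the penalty step is the map $U:=I-\nabla g$.

*Step 1: sufficiency in (iii).* Take $\alpha_k=2/k$ and $\beta_k=k/2$, which satisfy (3). Put $z_k=\varphi_{1,k}=Ux_k$, and let $\bar z_k$ be the projection of $z_k$ onto $X$. We have $x_{k+1}=z_k-\alpha_kv_k$, where
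$$v_k=\sum_{i=1}^m\big(\nabla h_i(\varphi_{i,k})+v_{i,k}\big),\qquad v_{i,k}\in\partial f_i(\varphi_{i+1,k}).$$
By Proposition 3, all the points involved lie in a fixed ball. On this ball $f_i$ and $h_i$ are Lipschitz and have bounded subgradients. Hence $\|\varphi_{i,k}-z_k\|\le C/k$, and Lemma 10 gives
$$d(x_{k+1})\le d(x_k)-c\,d(x_k)^{q-1}+C/k.$$
By Lemma 11(i), $d(z_k)\le d(x_k)\le Ck^{-s}$. Therefore
$$\|\varphi_{i,k}-\bar z_k\|\le Ck^{-s},\qquad i=1,\dots,m+1. \tag{7}$$

Add the subgradient inequalities for $h_i$ at $\varphi_{i,k}$ and for $f_i$ at $\varphi_{i+1,k}$. Using (7) and then the strong convexity of $F$ on $X$, we obtain
$$\langle v_k,z_k-x^*\rangle\ge F(\bar z_k)-F(x^*)-Ck^{-s}\ge\tfrac12\|z_k-x^*\|^2-Ck^{-s}.$$
Since $\|z_k-x^*\|\le\|x_k-x^*\|$, it follows for $k\ge2$ that
$$\|x_{k+1}-x^*\|^2\le(1-2/k)\|x_k-x^*\|^2+Ck^{-1-s}.$$
Lemma 11(ii) gives $\|x_k-x^*\|=O(k^{-s/2})$.

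*Step 2: sufficiency in (ii).* Consider a problem in $\mathcal P_2$. Write $X=x^*+V$, let $P$ be the orthogonal projection onto the subspace $V$, and put $w(x)=\|P(x-x^*)\|$. Then $\|x-x^*\|\le w(x)+d(x)$, and $w(Ux)=w(x)$ by Lemma 10.

Let $L$ be a Lipschitz constant of $\nabla F$. For $0<\alpha\le1/L$, the map $I-\alpha\nabla F$ is $(1-\alpha)$-Lipschitz. Moreover, $P\nabla F(x^*)=0$, and the projection $\bar z$ of a point $z$ onto $X$ satisfies $\|\bar z-x^*\|=w(z)$. Consequently, for all $z,v\in\mathbb R^n$,
$$w(z-\alpha v)\le(1-\alpha)w(z)+\alpha\|v-\nabla F(\bar z)\|. \tag{8}$$
For the schedule of Step 1, (7) gives $\|v_k-\nabla F(\bar z_k)\|\le Ck^{-s}$. Thus $w(x_{k+1})\le(1-2/k)w(x_k)+Ck^{-1-s}$ for large $k$. By Lemma 11(ii), $\|x_k-x^*\|=O(k^{-s})$. This schedule has nonincreasing step sizes, so it also gives sufficiency in the second statement of (ii).

*Step 3: a schedule for (i).* Assume (5). The rate $\min\{\varepsilon_k,k^{-1/q}\}$ also satisfies (5), so we may assume that $\varepsilon_k\to0$. Let $T_l=\min\{k:\varepsilon_k\le\eta_l\}$. By Lemma 12, $\sum_l(W_l/T_l)^s<\infty$. Define
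$$t_l:=\sup_{j\ge1}\varrho^{-|l-j|}\,W_j/T_j.$$
Bounding the supremum of the $s$-th powers by their sum shows that $\sum_lt_l^s<\infty$. Since $t_l\ge W_l/T_l$ and $t_{l+1}\le\varrho t_l$, we have
$$W_l/t_l\le T_l,\qquad W_{l+1}/t_{l+1}\ge\varrho\,W_l/t_l. \tag{9}$$
Choose $\omega_l\ge1$ with $\omega_l\to\infty$ and $\sum_l(\omega_l^2t_l)^s<\infty$, and put
$$N_l=\left\lceil\frac{S_l^q}{\omega_l^2t_l}\right\rceil,\qquad J_l=\lceil\omega_lD_l\rceil.$$

The schedule consists of phases $l=1,2,\dots$. Phase $l$ has $N_l$ rounds, and each round consists of

- one *active* iteration with $\alpha_k=2S_l/N_l$, followed by
- $J_l$ *idle* iterations with $\alpha_k=\eta_{l+2}/(N_lJ_l)$.

We always take $\beta_k=1/\alpha_k$.

In phase $l$, the idle step sizes add up to $\eta_{l+2}$ and the active ones add up to $2S_l$. The $(1+s)$-th powers of the active ones add up to
$$2^{1+s}(S_l^q/N_l)^s\le4(\omega_l^2t_l)^s.$$
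Hence (3) holds, and the schedule is admissible.

Let $x_{K_l}$ be the point produced by the last iteration of phase $l$. Since $\omega_l^2t_l$ is bounded, (6) shows that the length of phase $l$ is
$$N_l(J_l+1)\le\frac{C\,W_l}{\omega_lt_l}.$$
By the geometric growth in (9), $K_l=o(W_l/t_l)$. Thus
$$K_l\le T_l\qquad\text{for all large }l. \tag{10}$$

*Step 4: sufficiency in (i).* Run this schedule on a problem in $\mathcal P_1$. By Proposition 3, the iterates and the gradients used are bounded. So the idle steps on $F$ in phase $l$ have total length at most $C\eta_{l+2}$.

Let $x$ be the point produced by an active iteration of phase $l$. Since $U$ is nonexpansive, the round ends within distance $C\eta_{l+2}$ of $U^{J_l}x$. By Lemma 10, $d(U^{J_l}x)$ is at most $C\eta_l^{c\omega_l}$ if $q=2$, and at most $C\eta_l$ if $q>2$. In both cases, every round of phase $l$ ends at distance $O(\eta_{l+2})$ from $X$. Hence every active iteration of phase $l\ge2$ starts at distance $O(\eta_{l+1})$ from $X$.

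For large $l$, the active step size $\alpha=2S_l/N_l$ is at most $1/L$. By (8), an active iteration then satisfies $w(x_{k+1})\le(1-\alpha)w(x_k)+C\alpha\eta_{l+1}$. Using $\sum_{j\ge0}\alpha(1-\alpha)^j=1$ and adding the idle steps, we obtain
$$w(x_{K_l})\le e^{-2S_l}w(x_{K_{l-1}})+C\eta_{l+1}.$$
Since $e^{-S_l}=\eta_{l+1}/\eta_l\le1/16$, this gives
$$\frac{w(x_{K_l})}{\eta_{l+1}}\le\frac1{16}\,\frac{w(x_{K_{l-1}})}{\eta_l}+C.$$
Therefore $\|x_{K_l}-x^*\|\le C\eta_{l+1}$. Given a large $k$, take the largest $l$ with $T_l\le k$. Then $\eta_{l+1}<\varepsilon_k$, and $K_l\le k$ by (10). Thus $e_k\le C\varepsilon_k$.

*Step 5: necessity.* Fix any admissible schedule. Section 3 provides problems and starting points with the following properties.

- In $\mathcal P_1$, the sequence $(e_k)$ itself satisfies (5) (Proposition 6).
- In $\mathcal P_2$, and also in $\mathcal P_1$ if $(\alpha_k)$ is nonincreasing, $e_k\ge ck^{-s}$ (Proposition 7).
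- In $\mathcal P_3$, $e_k\ge ck^{-s/2}$ (Proposition 8).

The function $W$ is nonincreasing and satisfies $W(c\varepsilon)\le C(1+W(\varepsilon))$ for each fixed $c>0$. So each of these properties passes from $(e_k)$ to any rate with $e_k=O(\varepsilon_k)$. ∎

**Remark 4.** (i) For $q=2$, a rate eventually equal to $\exp(-k^{1/3}/\log^\theta k)$ is attainable on $\mathcal P_1$ exactly when $\theta>1/3$. For $q>2$, a rate eventually equal to $(k^{-1}\log^\theta k)^{1/(q-2)}$ is attainable on $\mathcal P_1$ exactly when $\theta>q-1$.

(ii) The upper bounds in Steps 1 and 2 hold for every iterate. In Step 4 the good indices $K_l$ are fixed in advance, so selecting the output requires no knowledge of $x^*$.

(iii) Some selection is unavoidable. For the problem of Section 3.1, relations (12) and (13) below give $y_{k+1}\ge\min\{y_k-y_k^{q-1}+a_k/3,\,1/4\}$. Since $\sum_ka_k=\infty$, this forces $\sum_k\|x_k-x^*\|^{q-1}=\infty$.

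## 3 Worst-Case Examples

Fix an admissible schedule. All the examples are in $\mathbb R^2$, with coordinates $x=(u,y)$ and solution $x^*=(0,0)$. Choose $\mu\ge1$ such that $a_k:=\mu\alpha_k\notin\{1/3,1\}$ for all $k$. Choose $b>0$ such that
$$b\,(q+3)\max\{1,\gamma_k\}\le2^{-q}\qquad\text{for all }k.$$
Every penalty below has a $b(q+3)$-Lipschitz gradient. Every nonzero $h_i$ is quadratic, with Hessian eigenvalues in $\{\mu,3\mu\}$. The statements of this section are made under the standing assumption
$$a_k\le\tfrac14\quad\text{for all }k,\qquad x_1=(1,y_1)\quad\text{with }y_1\in[\tfrac12,1]. \tag{11}$$

This suffices for Step 5. Indeed, $a_k\le1/4$ from some index $k_0$ on. Each iteration maps $\mathbb R^2$ onto itself: the penalty step is the identity minus a strict contraction, the gradient steps on $h_i$ are invertible, and the proximal map of a finite convex function is surjective. We can therefore choose $x_1$ so that $x_{k_0}=(1,y)$, for any $y\in[\frac12,1]$. For all but finitely many such $y$, none of $x_1,\dots,x_{k_0}$ equals $x^*$. The run that starts at index $k_0$ satisfies (11). If $e_k'$ is its best-iterate error, then $e_k\ge ce_k'$, so lower bounds pass to the full run.

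If $\alpha_k\le1/4$ and $\gamma_k\le2$ for all $k$, one can take $\mu=1$, $x_1=(1,1)$ and a fixed $b$. The examples then do not depend on the schedule. They therefore also apply to admissible parameters in this range that are chosen adaptively.

Sections 3.1 and 3.3 use the penalty $g(u,y)=b\psi(y)$, with $\psi$ as in (4). Its feasible set is the line $y=0$, and for $q=2$ it is a least squares penalty. The penalty step leaves $u_k$ unchanged and replaces $y_k$ by $\tilde y_k=y_k-b\gamma_k\psi'(y_k)$. If $y_k>0$, the choice of $b$ gives
$$y_k/2\le\tilde y_k\le y_k,\qquad y_k-\tilde y_k\le\tilde y_k^{\,q-1}. \tag{12}$$
In both sections we shall verify that
$$y_{k+1}\ge\min\{\tilde y_k+a_k/3,\ 1/4\}. \tag{13}$$
The next lemma measures how many penalty steps are needed to undo a step on the objective.

**Lemma 5.** *Assume (11)–(13). Let $\kappa(t)=t^{1-q}$ for $0<t\le1/4$ and $\kappa(t)=0$ for $t>1/4$. Put*
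$$\Delta_j:=\int_{\tilde y_j}^{\tilde y_j+a_j/3}\kappa(t)\,dt.$$
*Then $\sum_{j<k}\Delta_j\le k$ for every $k$.*

**Proof.** Let $\Theta(y)=\int_y^\infty\kappa(t)\,dt$. By (12), $\Theta(\tilde y_j)\le\Theta(y_j)+1$. By (13), $\Theta(y_{j+1})\le\Theta(\tilde y_j)-\Delta_j$. Sum these inequalities and use $\Theta(y_1)=0\le\Theta(y_k)$. ∎

### 3.1 A Quadratic Objective on a Line

Let $g(u,y)=b\psi(y)$ and
$$Q(u,y)=\mu(u^2-uy+y^2-y).$$
A gradient step of size $\alpha_k$ on $Q$ is the map
$$(u,y)\mapsto\big((1-2a_k)u+a_ky,\ \ (1-2a_k)y+a_k(1+u)\big). \tag{14}$$
It preserves the open positive quadrant. On this quadrant, its second component is at least $y+a_k/2$ if $y\le1/4$, and at least $1/4$ otherwise. So (13) holds when an iteration contains one or two such steps. We shall also use the inequality $1-2a\ge e^{-3a}$ for $0\le a\le1/4$.

**Proposition 6.** *For $m=1$, $f_1=0$ and $h_1=Q$, we have*
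$$\sum_{k=1}^\infty\frac1k\left(\frac{W(e_k)}k\right)^s<\infty.$$

**Proof.** Let $\rho_k=\min_{j\le k}u_j$. Since $0<\rho_k\le e_k$, it suffices to prove (5) for $(\rho_k)$. This is immediate unless $\rho_k\to0$, so assume that $\rho_k\to0$. Put $T_l=\min\{k:\rho_k\le\eta_l\}$. For $l\ge2$, consider the iterations that set a new record between two levels:
$$I_l=\{j:\ T_l\le j<T_{l+1},\ \ u_{j+1}<\rho_j\}.$$

By (14), $u_{j+1}\ge(1-2a_j)u_j\ge u_j/2$, and so $\rho_{T_l}>\eta_l/2$. Between $T_l$ and $T_{l+1}$, the sequence $\rho_j$ changes only at indices $j\in I_l$, where $\rho_{j+1}\ge e^{-3a_j}\rho_j$. Hence
$$\sum_{j\in I_l}a_j\ge\frac{S_l-\log2}3\ge\frac{S_l}4. \tag{15}$$

For $j\in I_l$ we have $u_{j+1}<u_j$. By (14), this means that $\tilde y_j<2u_j$, and therefore $\tilde y_j<4u_{j+1}<4\eta_l$. Since $\kappa$ is nonincreasing,
$$\Delta_j\ge\int_{4\eta_l}^{4\eta_l+a_j/3}\kappa(t)\,dt\ge\min\Big\{1,\frac{a_j}{\eta_{l-1}}\Big\}\int_{4\eta_l}^{4\eta_l+\eta_{l-1}/3}t^{1-q}\,dt.$$
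For $q=2$, the last integral equals $\log\big(1+\eta_l^{-1/2}/12\big)$. For $q>2$, it is a fixed positive multiple of $\eta_l^{2-q}$. In both cases it is at least $cD_l$. Lemma 5 now gives
$$M_l:=\sum_{j\in I_l}\min\Big\{1,\frac{a_j}{\eta_{l-1}}\Big\}\le\frac{C\,T_{l+1}}{D_l}. \tag{16}$$

Put $A_l=\sum_{j\in I_l}a_j^{1+s}$. The sets $I_l$ are disjoint, so $\sum_lA_l<\infty$ by (3). In (15), the terms with $a_j\le\eta_{l-1}$ contribute at most $\eta_{l-1}M_l$. There are at most $M_l$ other terms. Hölder's inequality, with the conjugate exponents $q$ and $1+s$, therefore yields
$$\frac{S_l}4\le\eta_{l-1}M_l+M_l^{1/q}A_l^{1/(1+s)}.$$
One of the two terms on the right is at least $S_l/8$. In either case,
$$(S_l^q/M_l)^s\le8S_l\eta_{l-1}^s+64A_l.$$
Together with (6) and (16), this gives
$$(W_{l+1}/T_{l+1})^s\le C\big(S_l\eta_{l-1}^s+A_l\big).$$
The right side is summable in $l$, and Lemma 12 completes the proof. ∎

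The schedule of Step 3 relies on large steps whose gradients are evaluated at almost feasible points. Each of the three changes below removes this advantage.

**Proposition 7.** *In each of the following cases, $e_k\ge ck^{-s}$ for all $k$.*

*(a) $m=1$, $f_1=0$, $h_1=Q$, and $(\alpha_k)$ is nonincreasing.*

*(b) $m=2$, $f_1=f_2=0$ and $h_1=h_2=Q$.*

*(c) $m=1$, $f_1=Q$ and $h_1=0$.*

**Proof.** We first check that the iterates are positive, that (13) holds, and that
$$u_{j+1}\ge e^{-6a_j}u_j,\qquad\quad u_{j+1}<u_j\ \Longrightarrow\ \tilde y_j+a_j\le6u_j. \tag{17}$$
In cases (a) and (b), only the implication remains to be shown.

In case (a), $u_{j+1}<u_j$ gives $\tilde y_j<2u_j$. Moreover, $y_j\ge a_{j-1}\ge a_j$ for $j\ge2$, and $y_1\ge a_1$. So $a_j\le2\tilde y_j$, and the implication follows.

In case (b), two applications of (14) give
$$u_{j+1}\ge(1-2a_j)^2u_j+2a_j(1-2a_j)\tilde y_j+a_j^2\ge(1-4a_j)u_j+a_j(\tilde y_j+a_j).$$
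So $u_{j+1}<u_j$ implies $\tilde y_j+a_j<4u_j$.

In case (c), the new point solves
$$(1+2a_j)u_{j+1}-a_jy_{j+1}=u_j,\qquad-a_ju_{j+1}+(1+2a_j)y_{j+1}=\tilde y_j+a_j.$$
The matrix of this system has an inverse with positive entries, so positivity is preserved. Hence $u_{j+1}\ge u_j/(1+2a_j)$ and $y_{j+1}\ge(\tilde y_j+a_j)/(1+2a_j)$. These bounds give the first part of (17) and also (13). If $u_{j+1}<u_j$, the first equation gives $y_{j+1}<2u_j$, and so $\tilde y_j+a_j<3u_j$.

Now suppose that $u_{j+1}<u_j\le1/24$. By (17), $\Delta_j\ge\frac13a_j(6u_j)^{1-q}$, and thus
$$u_{j+1}^{1-q}-u_j^{1-q}\le\big(e^{6(q-1)a_j}-1\big)u_j^{1-q}\le C\Delta_j.$$
If instead $u_j>1/24$, then $u_{j+1}>1/120$. So in every case, $\max\{u_j^{1-q},120^{q-1}\}$ increases by at most $C\Delta_j$ in iteration $j$. Lemma 5 gives $u_k^{1-q}\le Ck$, which proves the claim. ∎

In case (b) the two components are identical. Merging them produces a problem in $\mathcal P_1$, so the loss of speed is caused by the incremental pass alone.

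### 3.2 A Quadratic Objective on a Half-Line

We next construct a penalty whose gradient at height $y$ is tilted by an angle of order $\sqrt y$. Let $H:\mathbb R\to\mathbb R$ be the convex function with $H(0)=0$ and $H'(t)=\min\{(t-1)_+,1\}$. Put $\zeta_l=4^{-l}$ and
$$\Gamma(u,y)=\sum_{l\ge1}\zeta_l^{2q}H(Y_l),\qquad Y_l=\frac{y-\zeta_lu}{\zeta_l^2}.$$
The function $\Gamma$ is convex and nonnegative, and it vanishes on the half-line $\{u\ge0,\ y=0\}$. Its gradient is given by the uniformly convergent series
$$\nabla\Gamma(u,y)=\sum_{l\ge1}\zeta_l^{2q-2}H'(Y_l)\,(-\zeta_l,1). \tag{18}$$

We claim that at each point at most two indices satisfy $Y_l\in[1,2]$. Suppose that three indices $i<j<l$ do. The affine function $t\mapsto yt-u$ takes the value $4^{-r}Y_r$ at $t=4^r$. The point $4^j$ is a convex combination of $4^i$ and $4^l$ in which $4^i$ has weight at least $3/4$. This gives $2\cdot4^{-j}\ge\frac34\,4^{-i}\ge3\cdot4^{-j}$, which is impossible.

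The Hessian of the $l$-th term of $\Gamma$ vanishes where $Y_l\notin[1,2]$. Where $1<Y_l<2$, its norm is $\zeta_l^{2q-4}(1+\zeta_l^2)\le2$. So all partial sums of (18) are $4$-Lipschitz, and the same is true of $\nabla\Gamma$.

Now take $m=1$, $f_1=0$ and
$$h_1(u,y)=\frac\mu2\big(u^2+(y-1)^2\big),\qquad g(u,y)=b\big[\psi(y)+\psi(\min\{u,0\})+\Gamma(u,y)\big].$$
Then $X$ is the half-line above, and $\nabla g$ is $b(q+3)$-Lipschitz. Since $g(x)\ge b\psi(d(x)/\sqrt2)$, condition (2) holds. Thus the problem belongs to $\mathcal P_3$.

**Proposition 8.** *For this problem, $e_k\ge ck^{-s/2}$ for all $k$, where $c$ depends only on $q$.*

**Proof.** Let $u\ge0$ and $0<y\le1$, and let $(\tilde u,\tilde y)$ be the result of a penalty step of size $\gamma=\gamma_j$ from $(u,y)$. Only the indices with $\zeta_l^2<y$ contribute to (18). Hence
$$\tilde u\ge u,\qquad0\le y-\tilde y\le3b\gamma\,y^{q-1}<y^{q-1}. \tag{19}$$
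The following step on $h_1$ produces $\big((1-a_j)\tilde u,\ (1-a_j)\tilde y+a_j\big)$. So the iterates remain in the region $u\ge0$, $0<y\le1$.

Suppose also that $u\le\sqrt y$. Choose $l$ with $\sqrt y/16<\zeta_l\le\sqrt y/4$. Then $Y_l\ge12$, so $H'(Y_l)=1$. With $c_0=16^{1-2q}/3$, we obtain from (18) and (19) that
$$\tilde u-u\ge b\gamma\,\zeta_l^{2q-1}\ge c_0\sqrt y\,(y-\tilde y). \tag{20}$$

Fix $k$, and put
$$\delta=(2k)^{-s/2},\qquad\sigma=c_0\delta,\qquad Z(u,y)=(\sigma-u-\sigma y)_+.$$
Initially $Z=0$, and a step on $h_1$ multiplies $Z$ by $1-a_j$. For a penalty step from $(u,y)$, there are three cases.

- If $u\ge\delta$, then $Z=0$ after the step.
- If $u<\delta$ and $y\ge\delta^2$, then $Z$ does not increase, by (20).
- If $y<\delta^2$, then $Z$ increases by at most $\sigma\delta^{2(q-1)}=\sigma/(2k)$, by (19).

Therefore $Z(x_j)\le\sigma/2$ for all $j\le k$. This means that $u_j+\sigma y_j\ge\sigma/2$. Since $\sigma\le1$, we conclude that $\|x_j\|\ge\sigma/3$. ∎

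### 3.3 Generalized Heron Problem

The condition in Theorem 2(iii) is still necessary for affine feasible sets, if one nonsmooth component is allowed. For $0<\theta\le1$, let $E_\theta$ be the half-plane $\{y\le\theta u\}$, so that
$$\operatorname{dist}\big((u,y),E_\theta\big)=\frac{(y-\theta u)_+}{\sqrt{1+\theta^2}}.$$
Take finitely or countably many slopes $\theta_l\in(0,1]$ and weights $\lambda_l>0$ with $\sum_l\lambda_l\le1$. Let $m=1$ and
$$f_1=\mu\sum_l\lambda_l\operatorname{dist}(\cdot,E_{\theta_l}),\qquad h_1(u,y)=\frac\mu2\big(u^2+(y-2)^2\big),\qquad g(u,y)=b\psi(y).$$

**Proposition 9.** *If $3\lambda_l\theta_l^2=K^{-s}$ for some index $l$ and some integer $K\ge1$, then*
$$e_K\ge\tfrac17\sqrt{\lambda_l}\,K^{-s/2}.$$

**Proof.** Put $\sigma=\lambda_l\theta_l/2$ and $\delta=\sigma\theta_l=K^{-s}/6$. An iteration has the form
$$u_{j+1}=(1-a_j)u_j+a_j\xi_j,\qquad y_{j+1}=(1-a_j)\tilde y_j+a_j(2-\xi_j'),$$
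where $(-\xi_j,\xi_j')$ is a subgradient of $f_1/\mu$ at $x_{j+1}$. The function $f_1/\mu$ is $1$-Lipschitz, and each of its terms is nonincreasing in $u$. So $\xi_j'\le1$ and $\xi_j\ge0$, which gives positivity of the iterates and (13). If $x_{j+1}\notin E_{\theta_l}$, then separating the $l$-th term shows that $\xi_j\ge\sigma$.

Call $j$ *exceptional* if $x_{j+1}\in E_{\theta_l}$ and $u_{j+1}<\sigma$. For such $j$ we have $y_{j+1}<\delta<1/4$. Then (13) gives $\tilde y_j+a_j/3<\delta$, and so $\Delta_j\ge a_j\delta^{1-q}/3$. By Lemma 5,
$$\sum_{j<K,\ j\text{ exceptional}}a_j\le3K\delta^{q-1}\le\frac12.$$
The quantity $(\sigma-u_j)_+$ is initially zero. It increases by at most $a_j\sigma$ in an exceptional iteration, and it does not increase in any other iteration. Hence, for all $j\le K$,
$$u_j\ge\frac\sigma2=\frac{\sqrt{\lambda_l}\,K^{-s/2}}{4\sqrt3}.$$
Since $4\sqrt3<7$, the claim follows. ∎

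Take $q=2$ and a single half-plane of weight one. Up to a translation and the factor $\mu$, this is the generalized Heron problem with a least squares constraint studied in [10], with one target set. Proposition 9 shows that, for every horizon $K$, a suitable slope keeps the error at least $1/(7\sqrt K)$ for all of the first $K$ iterates.

Countably many half-planes give a single problem that defeats a prescribed faster rate. Suppose that $\liminf_kk^{s/2}\varepsilon_k=0$. Take $\lambda_l=4^{-l}$, and choose integers $k_l$ with $k_l^s\ge4^l$ and $k_l^{s/2}\varepsilon_{k_l}\le4^{-l}$. Define $\theta_l\in(0,1]$ by $3\lambda_l\theta_l^2=k_l^{-s}$. Then $e_{k_l}/\varepsilon_{k_l}\ge2^l/7\to\infty$.

## 4 Conclusions

For strongly convex objectives with known modulus and penalties with growth of order $q\ge2$, we have determined the best-iterate rates that Algorithm 1 can attain under the hypotheses of [10]. On the general class, and on smooth sums over affine sets, harmonic step sizes already have the optimal order. For one gradient component over an affine set, oscillating step sizes do strictly better, and the series (5) gives the exact limit of the improvement. A second identical component, a proximal step, or a half-line as the feasible set is enough to remove this advantage.

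The lower bounds concern Algorithm 1 with admissible parameters. We make no claim about other methods, about parameters that violate (H2)–(H4), or about objectives that are not strongly convex.

## Appendix

### A. Key Tool Lemmas

**Lemma 10.** *Let $\nabla g$ be $1$-Lipschitz, let (2) hold, and put $U=I-\nabla g$. Then $U$ is nonexpansive and fixes every point of $X$. For every $R>0$ there are $c,C>0$ such that, whenever $d(x)\le R$ and $j\ge1$,*
$$d(Ux)\le d(x)-c\,d(x)^{q-1},\qquad d(U^jx)\le\begin{cases}Ce^{-cj},&q=2,\\ Cj^{-1/(q-2)},&q>2.\end{cases}$$
*If $X$ is an affine subspace with direction space $V$, then $\nabla g(x)\perp V$ for every $x$.*

**Proof.** Nonexpansiveness follows from the cocoercivity of $\nabla g$, and $\nabla g=0$ on $X$. For $z\in X$, the standard inequality for convex functions with $1$-Lipschitz gradient reads
$$g(x)+\tfrac12\|\nabla g(x)\|^2\le\langle\nabla g(x),x-z\rangle. \tag{21}$$
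Let $z$ be the projection of $x$ onto $X$. For $d(x)\le R$, relations (21) and (2) give
$$d(Ux)^2\le d(x)^2-2g(x)\le d(x)^2-2c\,d(x)^q.$$
The first estimate follows from $\sqrt{1-2t}\le1-t$. For $q=2$, it yields geometric decay. For $q>2$, the convexity of $t\mapsto t^{2-q}$ shows that $d^{2-q}$ increases by at least $c(q-2)$ with each application of $U$, as long as $d$ remains positive. This proves the second estimate.

Finally, (21) shows that $z\mapsto\langle\nabla g(x),z\rangle$ is bounded above on $X$. If $X$ is affine, this function is therefore constant on $X$. ∎

The next lemma contains two standard recursions of Chung type.

**Lemma 11.** *Let $r_k\ge0$, and let $c,C>0$ be fixed. Then $r_k=O(k^{-s})$ if one of the following holds for all large $k$:*

*(i) $r_{k+1}\le r_k-cr_k^{q-1}+C/k$;*

*(ii) $r_{k+1}\le(1-2/k)r_k+Ck^{-1-s}$.*

**Proof.** Fix $k_1\ge2$ such that $k_1^{-s}\le c/8$ and the recursion holds for $k\ge k_1$. Take $M\ge\max\{4,\,4C,\,8C/c,\,k_1^sr_{k_1}\}$. We prove by induction that $r_k\le Mk^{-s}$ for $k\ge k_1$. Since $k^{-s}(1-1/k)\le(k+1)^{-s}$, it suffices to show that $r_{k+1}\le Mk^{-s}(1-1/k)$.

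In case (ii), this follows from $M\ge C$. In case (i), suppose first that $r_k\le Mk^{-s}/4$. Then $r_{k+1}\le Mk^{-s}/2$, which is enough. Otherwise $cr_k^{q-1}\ge cM/(4k)$, and so
$$r_{k+1}\le Mk^{-s}-\frac{cM}{8k}\le Mk^{-s}\Big(1-\frac1k\Big).$$
This completes the induction. ∎

**Lemma 12.** *Let $(\varepsilon_k)$ be a rate that tends to zero, and put $T_l=\min\{k:\varepsilon_k\le\eta_l\}$. Then (5) holds if and only if $\sum_l(W_l/T_l)^s<\infty$.*

**Proof.** Let $k\ge T_1$, and let $j$ be the largest index with $T_j\le k$. Then $\eta_{j+1}<\varepsilon_k\le\eta_j$. Since $(W_l)$ is an increasing geometric sequence,
$$W(\varepsilon_k)^s\asymp W_j^s\asymp\sum_{l:\,T_l\le k}W_l^s.$$
Exchanging the order of summation gives
$$\sum_{k\ge T_1}k^{-1-s}W(\varepsilon_k)^s\asymp\sum_lW_l^s\sum_{k\ge T_l}k^{-1-s}\asymp\sum_l(W_l/T_l)^s,$$
as claimed. ∎

## References

[1] H. Attouch and M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations* 248 (2010), 1315–1344.

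[2] A. S. Berahas, R. Bollapragada, N. S. Keskar and E. Wei, Balancing communication and computation in distributed optimization, arXiv:1709.02999.

[3] D. P. Bertsekas, Incremental proximal methods for large scale convex optimization, *Math. Program.* 129 (2011), 163–195.

[4] R. I. Boţ, E. Chenchene, E. R. Csetnek and D. A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.

[5] P. Chen, X. Shi, R. Jiang and J. Wang, Penalty-based methods for simple bilevel optimization under Hölderian error bounds, *NeurIPS*, 2024.

[6] M. Gürbüzbalaban, A. Ozdaglar and P. A. Parrilo, Convergence rate of incremental gradient and incremental Newton methods, *SIAM J. Optim.* 29 (2019), 2542–2565.

[7] H. Li, C. Fang, W. Yin and Z. Lin, Decentralized accelerated gradient methods with increasing penalty parameters, arXiv:1810.01053.

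[8] R. Li, K. Chen and T. Wang, The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives, arXiv:2609.08537.

[9] A. Nedić and D. P. Bertsekas, Convergence rate of incremental subgradient algorithms, in *Stochastic Optimization: Algorithms and Applications*, Kluwer, 2001.

[10] N. Petrot and N. Nimana, Incremental proximal gradient scheme with penalization for constrained composite convex optimization problems, arXiv:1909.05060.

[11] J. Peypouquet, Coupling the gradient method with a general exterior penalization scheme for convex minimization, *J. Optim. Theory Appl.* 153 (2012), 123–138.

[12] A. Salim, L. Condat, D. Kovalev and P. Richtárik, An optimal algorithm for strongly convex minimization under affine constraints, *AISTATS*, 2022; arXiv:2102.11079.
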